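\documentclass[preprint]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\dd}{\partial}
\newcommand{\ev}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newproof{proof}{Proof}

\begin{document}
\begin{frontmatter}

\title{Fourteen CNOT gates represent every three-qubit unitary matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every $8\times 8$ unitary matrix is, up to a scalar, a product of one-qubit gates and $14$ CNOT gates. One circuit serves for all matrices. Its CNOTs join neighboring qubits, and it has $63$ free angles. Both counts equal the lower bounds given by dimension, and the best previous guarantee was $16$ CNOTs. We show that a map onto the flag manifold of the exceptional group $E_7$ has odd degree. This establishes that the angles exist, but gives no algorithm for them.
\end{abstract}

\end{frontmatter}

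Irving \cite{irving} showed that a fixed product of banded reflections with $n(m-n)$ parameters reaches every $n$-dimensional subspace of $\mathbf{R}^m$. The dimension count is thus met exactly, with no pivoting and no exceptional inputs. The reason is elimination, in which each parameter removes one matrix entry. We ask whether the count can still be met when the factors are Kronecker products, so that each parameter moves many pairs of rows at once.

The standard test case is the factorization of a unitary matrix on $\mathbf{C}^2\otimes\mathbf{C}^2\otimes\mathbf{C}^2$, that is, on three qubits. The permitted factors are one-qubit gates, which act on a single tensor factor, and CNOTs, which send $|a,b\rangle$ to $|a,a\oplus b\rangle$ on two of them. A circuit with $k$ CNOTs has at most $4k+9$ effective parameters and $\dim PU(8)=63$, so almost every matrix needs $k\ge14$ \cite{smb}. The upper bound has fallen from $40$ \cite{vw} through $20$ \cite{sbm} and $19$ \cite{krol} to $16$ \cite{sixteen}. Wierichs, Kottmann and Killoran \cite{wkk} found circuits with $14$ CNOTs whose Jacobians have full rank numerically, and conjectured that they reach every matrix. We prove that the lower bound is attained, using a different arrangement of the gates:

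\begin{theorem}\label{main}
Every $U\in U(8)$ is, up to a scalar, a product of one-qubit gates and $14$ CNOTs, where the CNOTs act in order on the pairs of qubits
\begin{equation}\label{pattern}
23,\ 12,\ 23,\ 23,\ 12,\ 12,\ 23,\ 23,\ 12,\ 12,\ 23,\ 23,\ 12,\ 12.
\end{equation}
The one-qubit gates may be taken to consist of fixed gates and $63$ rotations about fixed axes, with only the angles depending on $U$. Neither $14$ nor $63$ can be lowered.
\end{theorem}
\begin{proof}
Write $X_k$ and $Z_k$ for the Pauli matrices on qubit $k$, and define $P_1,\ldots,P_8$ by Figure~\ref{dynkin}. We encode products by words. The letter $j$ stands for a factor $\exp(i\varphi P_j/2)$ with its own free angle $\varphi$, and $\bar j$ stands for the fixed factor $R_j=\exp(i\pi P_j/4)$. Set
\[
a=2418\,3243,\qquad a'=48\,3243,\qquad b=4678\,5465,
\]
\begin{equation}\label{word}
\Omega=7684\,\bar5\;1284\,\bar3\;21\;\;b\,a'\,b\,a'\,b\;\;a\;121\,484\,676 .
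\end{equation}
This word has $63$ unbarred letters. Theorems~\ref{odd} and~\ref{degree} below show that, up to a scalar, every $U$ is a product of the form $\Omega$. Here we convert such a product into a circuit.

All letters other than $3$ and $5$ are one-qubit rotations. Each of $R_3^{\pm1}$ and $R_5^{\pm1}$ is a CNOT up to fixed one-qubit gates and a scalar. The rotations $2,3,4$ lie in the group $SU(2)\times SU(2)$ that acts separately on the spans of $|00\rangle,|11\rangle$ and of $|01\rangle,|10\rangle$. The products $24$ form its diagonal torus $D$, and conjugation by $R_3$ turns the axis of each factor of $D$ through a right angle. By Euler's decomposition, every product $3243$ therefore lies in
\[
D\,R_3\,D\,R_3^{-1}D .
\]
The same argument applies to $5465$. Each of the six blocks $a,a',b$ in (\ref{word}) thus costs two CNOTs, and together with $\bar5$ and $\bar3$ we obtain (\ref{pattern}).

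The fourteen fixed gates cut the three wires into $31$ segments. The twelve segments inside the blocks carry one $Z$ rotation each. So does the segment of qubit $1$ between the two blocks $a'$. Each of the other eighteen needs at most three Euler angles. For each of the four segments that end at $\bar5$ or $\bar3$, taken from left to right, a final $X$ rotation commutes through that gate and merges with the next segment. This leaves $12+1+54-4=63$ angles. The lower bounds are the dimension counts of \cite{smb}.
\qed\end{proof}

\begin{figure}
\[
\begin{array}{c@{\;}c@{\;}c@{\;}c@{\;}c@{\;}c@{\;}c@{\;}c@{\;}c@{\;}c@{\;}c@{\;}c@{\;}c}
X_1&&Z_1&&X_1X_2&&Z_2&&X_2X_3&&Z_3&&X_3\\
1&\text{---}&2&\text{---}&3&\text{---}&4&\text{---}&5&\text{---}&6&\text{---}&7\\
&&&&&&|\\
&&&&&&8\\
&&&&&&X_2
\end{array}
\]
\caption{\label{dynkin} The matrices $P_1,\ldots,P_8$. Two of them anticommute if they are joined and commute otherwise. Nodes $2,\ldots,8$ form the Dynkin diagram of $E_7$, and node $1$ extends it.}
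\end{figure}

The appearance of $E_7$ among the Pauli matrices on three qubits is known \cite{cvg,hkl}. We use it to replace elimination by a parity argument. Let $p_1,\ldots,p_8$ be coordinates with sum zero, and take the roots
\[
\alpha_j=p_j-p_{j+1}\quad(1\le j\le7),\qquad \alpha_8=-(p_1+p_2+p_3+p_4).
\]
Then $\alpha_2,\ldots,\alpha_8$ are simple roots of $E_7$, and
\begin{equation}\label{marks}
\alpha_1+2\alpha_2+3\alpha_3+4\alpha_4+3\alpha_5+2\alpha_6+\alpha_7+2\alpha_8=0 .
\end{equation}
Let $W$ be the Weyl group, $s_j$ the reflection in $\alpha_j$, and $\dd_jf=(f-s_jf)/\alpha_j$ the divided difference. For a word $w$, let $\dd_w$ be the operator obtained by writing $\dd_j$ for $j$ and $s_j$ for $\bar j$, so that the rightmost letter acts first. There are $63$ positive roots. If $w$ has $63$ unbarred letters, we therefore get a number
\[
\deg w=\dd_w\Delta,\qquad\text{where}\quad \Delta=\frac1{|W|}\prod_{\alpha>0}\alpha .
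\]
The next theorem combines the manifolds of Bott and Samelson \cite{bs} with the classical principle that nonreal solutions come in conjugate pairs.

\begin{theorem}\label{odd}
Let $w$ have $63$ unbarred letters and end in $121\,484\,676$. If $\deg w$ is odd, then every $U\in U(8)$ is, up to a scalar, a product of the form $w$.
\end{theorem}
\begin{proof}
Let $G$ be the compact simply connected group of type $E_7$, with maximal torus $T$. Let $c$ be the Chevalley involution, which inverts $T$, and let $K$ be the identity component of its fixed group. In a Chevalley basis the Lie algebra $\mathfrak k$ of $K$ is spanned by the elements $k_\alpha=e_\alpha-e_{-\alpha}$, and $\mathfrak k\cong\mathfrak{su}(8)$. Put $k_j=k_{\alpha_j}$.

By Berman's theorem \cite{berman,hkl}, $\mathfrak k$ is presented by the generators $k_2,\ldots,k_8$ and the relations $[k_i,[k_i,k_j]]=-k_j$ for joined nodes and $[k_i,k_j]=0$ for other pairs. The matrices $iP_j/2$ satisfy these relations. As $\mathfrak k$ is simple, $k_j\mapsto iP_j/2$ is an isomorphism onto $\mathfrak{su}(8)$. Induction on the height shows that for $\alpha=\sum n_j\alpha_j$ the image of $k_\alpha$ is a nonzero multiple of $\prod P_j^{n_j}$. By (\ref{marks}), the image of $k_1$ is a multiple of $P_3P_5P_7=P_1$. The adjoint action now gives a surjection $\rho:K\to PU(8)$. It takes the circle $K_j=\exp(\mathbf{R}k_j)$ to the rotations with letter $j$. Choosing the sign of $k_1$ suitably, it takes $n_j=\exp(\pi k_j/2)$, which represents $s_j$, to $R_j$.

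To a letter $j$ assign the subgroup generated by $T$ and the root subgroup $SU(2)$ of $\alpha_j$. To a letter $\bar j$ assign $n_jT$. If $L_1,\ldots,L_r$ are the sets assigned to $w$, multiplication defines a map
\[
\Phi:\ M=L_1\times_T L_2\times_T\cdots\times_T L_r/T\longrightarrow G/T .
\]
Here $M$ is a tower of $63$ bundles with fiber $\mathbf{CP}^1$, so both sides are closed oriented manifolds of dimension $126$. Polynomials in the weights define cohomology classes at every stage of the tower. Integration along the fiber belonging to a letter $j$ acts on them by $\pm\dd_j$, and a letter $\bar j$ twists the torus bundle by $s_j$. The polynomial $\Delta$ represents the class of a point of $G/T$ up to sign \cite{bgg,dem}. Hence $\Phi$ has degree $\pm\deg w$.

The involution $c$ acts on both manifolds and commutes with $\Phi$. On the fiber $\mathbf{CP}^1$ of a letter $j$ it is complex conjugation, whose fixed circle is the orbit of $K_j$. By induction up the tower, every point of the fixed set $M^c$ is represented by a tuple $(g_1,\ldots,g_r)$ with $g_l\in K_j$ for a letter $j$ and $g_l=n_j$ for a letter $\bar j$.

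Let $g\in K$, and suppose that the fixed point $y=gT$ is not in the compact set $\Phi(M^c)$. Choose an invariant ball $O$ about $y$ that misses $\Phi(M^c)$, and identify it with a linear representation $V$ of $c$, with $y$ as origin. Then $c$ acts freely on $N=\Phi^{-1}(O)$. The map $\Phi$ defines a section of the vector bundle $(N\times V)/c$ over $N/c$, with compact zero set. Perturb the section on a compact set so that it is transverse to zero. We obtain a map homotopic to $\Phi$ for which $y$ is a regular value whose preimages are paired off by $c$. The degree is then even, a contradiction.

Thus $g=g_1\cdots g_rt$ for a tuple as above and some $t\in T$. Since $c$ fixes $t$, we have $t^2=1$. Since $G$ is simply connected, $t$ is a product of the elements $\alpha_j^\vee(-1)=\exp(\pi k_j)$. So $\rho(t)$ is a product of one-qubit Pauli matrices, and it can be absorbed into the last nine rotations, which give arbitrary one-qubit gates.
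\qed\end{proof}

The same argument for $SU(m)$ concerns products of Givens rotations. There, eliminating Irving's band with rotations of adjacent rows spells a reduced word, and completing it to a reduced word for the longest permutation gives degree one. The word $\Omega$ is not of this kind, because it uses the additional root $\alpha_1$ and two barred letters, so its degree has to be calculated.

We use the following facts from \cite{bgg,dem}. Modulo the ideal generated by the $W$-invariants of positive degree, the polynomial ring has a basis of Schubert classes $[w]$, $w\in W$, of degree $\ell(w)$. For $2\le j\le8$,
\[
\dd_j[w]=\begin{cases}[ws_j]&\text{if }\ell(ws_j)<\ell(w),\\ 0&\text{otherwise.}\end{cases}
\]
The longest element is $w_0=-1$, and $[w_0]=\Delta$. The bases $[w]$ and $[w_0w]$ are dual for the pairing $\dd_{w_0}(fg)$. Every $\dd_j$, including $\dd_1$, is self-adjoint for this pairing, since $(\dd_jf)g-f(\dd_jg)$ is fixed by $s_j$. For $f$ homogeneous of degree $k\le7$ put
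\[
\ev{f}=(-1)^k\,\dd_k\cdots\dd_2\dd_1f,
\]
and abbreviate $\ev{[w]}$ to $\ev{w}$. Let $I$ be the ideal generated by the symmetric polynomials of positive degree in $p_1,\ldots,p_8$. It contains the $W$-invariants of positive degree, it is stable under $\dd_j$ and $s_j$ for $j\le7$, and $\ev{\cdot}$ vanishes on it. Congruences below are modulo $I$. We write $S_\lambda$, $e_k$ and $h_k$ for Schur, elementary and complete symmetric polynomials. Finally, $J$ denotes a pair of distinct letters from the commuting set $\{3,5,7,8\}$, and $J'$ denotes the complementary pair.

\begin{theorem}\label{degree}
The word (\ref{word}) has $\deg\Omega=-117$.
\end{theorem}
\begin{proof}
We first remove the middle of the word. The letters $1,2,3,4,8$ act as the adjacent transpositions of six objects. The words $a\,121\,484$ and $2\,484\,32438\,12348$ both take $(5,4,3,2,1,0)$ to $(0,1,3,2,4,5)$, and both are reduced. Hence
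\[
\dd_\Omega=L\,\dd_v\,\dd_{12348},
\]
where
\[
L=\dd_{7684\bar51284\bar321},\qquad v=b\,a'\,b\,a'\,b\,u,\qquad u=2\,484\,676\,32438 .
\]
The word $v$ has $48$ letters and does not contain $1$. Let
\[
z=5\;46\;3578\;46\;5\;38243 .
\]
We claim that $zv$ is a reduced word for $w_0$. To check this, play the numbers game \cite[\S4.3]{bb}. Start from the vector of ones indexed by $2,\ldots,8$, and let the letter $j$ add entry $j$ to its neighbors and then negate it. The vector determines the group element, and its negative entries are the right descents. We find
\[
\begin{array}{l|rrrrrrr}
\text{after}&2&3&4&5&6&7&8\\ \hline
z &5&-13&4&1&4&1&5\\
b &5&5&1&-15&5&5&5\\
a'&5&-16&5&-3&5&5&5\\
b &5&1&5&-17&5&2&2\\
a'&2&-13&5&-4&5&2&1\\
b &2&-1&2&-9&1&1&1\\
u &-1&-1&-1&-1&-1&-1&-1
\end{array}
\]
The last row belongs to $w_0$, and $zv$ has $63$ letters, which proves the claim.

By duality, $\dd_{12348}\Delta=\sum_y(\dd_{84321}[y])\,[w_0y]$, summed over $\ell(y)=5$. Also $\dd_v[w_0y]=[yz]$ if some reduced word for $z$ begins with $y^{-1}$, and $\dd_v[w_0y]=0$ otherwise. The vector of $z^{-1}$ is $(5,5,1,-10,1,4,5)$. Playing five negative entries in succession shows that the possible $y^{-1}$ are the six elements $546J'$. For these, $y=J'465$ and $yz=J465\,38243$. Therefore
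\begin{equation}\label{sum}
\deg\Omega=\sum_J l_J\,r_{J'},\qquad l_J=L\,[J465\,38243],\qquad r_J=\dd_{84321}[J465].
\end{equation}

Next we eliminate $\dd_8$ from $r_J$. By (\ref{marks}), on linear forms
\[
-2\dd_8=\dd_1+2\dd_2+3\dd_3+4\dd_4+3\dd_5+2\dd_6+\dd_7 .
\]
Apply this to $\dd_{4321}[J465]$. The only right descent of $J465$ is $5$. We have $\dd_j\dd_{4321}=\dd_{4321}\dd_{j+1}$ for $j\le3$ and $\dd_4^2=0$, while $\dd_6$ and $\dd_7$ commute with $\dd_{4321}$. Only the term $\dd_5$ survives, so
\begin{equation}\label{r}
r_J=\tfrac32\ev{J465}.
\end{equation}

For $l_J$, note that $J465\,38243=J468\,32\,543$ is a right factor of $z$, so its only right descent is $3$. Consequently
\[
\Psi=\dd_2\dd_1[J468\,32\,543]
\]
is symmetric in $p_1,p_2,p_3$ and in $p_4,\ldots,p_8$. We can thus write
\[
\Psi\equiv\sum_\lambda g_\lambda S_\lambda(p_1,p_2,p_3),\qquad\lambda\in\{53,\,521,\,44,\,431,\,422,\,332\}.
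\]
The coefficients are $g_\lambda=\dd_{w_\lambda}\Psi$, where the Grassmannian permutation $w_\lambda$ is given, in descending runs of letters, by
\begin{align*}
w_\lambda&=(\lambda_3,\ldots,1)(\lambda_2+1,\ldots,2)(\lambda_1+2,\ldots,3),\\
w_\lambda\,21&=(\lambda_1+2,\ldots,1)(\lambda_3+1,\ldots,2)(\lambda_2+2,\ldots,3).
\end{align*}
The second line gives
\begin{equation}\label{g}
g_{332}=-\ev{J468},\qquad g_{431}=\ev{J4683},\qquad g_{53}=-\ev{J46832}.
\end{equation}

Commuting letters and using $\dd_{848}=\dd_{484}$, we get
\[
l_J=\dd_4\dd_8E\Psi,\qquad E=\dd_4\dd_7\dd_6s_5\dd_4\dd_1\dd_2s_3 .
\]
The operator $E$ preserves $I$. The quadratic part of $I$ is spanned by the $W$-invariant $\sum p_i^2$, so $\dd_8$ kills it. We may therefore replace $\Psi$ by its Schur expansion. The branching rule says that
\[
s_3S_\lambda(p_1,p_2,p_3)=\sum_\mu S_\mu(p_1,p_2)\,p_4^{8-|\mu|},\qquad \lambda_1\ge\mu_1\ge\lambda_2\ge\mu_2\ge\lambda_3 .
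\]
Applying the remaining operators yields
\[
ES_\lambda(p_1,p_2,p_3)=\sum_{\mu_2\ge1,\ |\mu|\le4}S_{\mu_1-1,\mu_2-1}(p_1,p_2,p_3)\,h_{4-|\mu|}(p_4,\ldots,p_8).
\]
In the variables $p_1,p_2,p_3$ this is congruent to $h_2$ for $\lambda=53$ and $431$, to $e_2$ for $422$, and to $h_2+e_2-e_1^2=0$ for $521$. The sum is empty for $44$ and $332$. For linear forms $f,f'$ fixed by $s_4$ we have $\dd_4\dd_8(ff')=(\dd_8f)(\dd_8f')$. Moreover $\dd_8p_i=-1/2$ for $i\le4$, and $\dd_8p_i=1/2$ for $i\ge5$. Hence
\begin{equation}\label{l1}
l_J=\tfrac32(g_{53}+g_{431})+\tfrac34g_{422}.
\end{equation}

To find $g_{422}$, use the braid relations to rewrite $84321\,38243$ as $48\,w_{222}\,21$. This gives $r_J=\dd_4\dd_8\dd_{w_{222}}\Psi$. Since $w_{422}=65\,w_{222}$ and $w_{332}=45\,w_{222}$, while no other $\lambda$ contains $222$,
\[
\dd_{w_{222}}\Psi\equiv g_{422}\,e_2(p_6,p_7,p_8)+g_{332}\,h_2(p_6,p_7,p_8).
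\]
So $r_J=\frac34g_{422}+\frac32g_{332}$. Together with (\ref{g}) and (\ref{l1}) this gives
\begin{equation}\label{l}
l_J=r_J+\tfrac32\bigl(\ev{J468}+\ev{J4683}-\ev{J46832}\bigr).
\end{equation}
The brackets in (\ref{r}) and (\ref{l}) are evaluated in Theorem~\ref{values}, and they give
\[
\begin{array}{l|rrrrrr}
J&78&37&38&58&35&57\\ \hline
r_J&-3&-3&-9&-6&-9&-3\\
r_{J'}&-9&-6&-3&-3&-3&-9\\
l_J&3&0&9&9&12&0
\end{array}
\]
By (\ref{sum}), $\deg\Omega=-(27+27+27+36)=-117$.
\qed\end{proof}

The irregular beginning of (\ref{pattern}) matters to this proof. If the first two CNOTs are replaced by a block $a$, the arrangement becomes symmetric, and (\ref{sum}) turns into $\sum r_Jr_{J'}=144$. This number is even, so Theorem~\ref{odd} does not apply. What remains is a calculation in degree at most seven:

\begin{theorem}\label{values}
The brackets have the following values.
\[
\begin{array}{l|rrrrrr}
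J&78&37&38&58&35&57\\ \hline
\ev{J465}&-2&-2&-6&-4&-6&-2\\
\ev{J468}&4&4&8&6&8&4\\
\ev{J4683}&0&0&4&2&4&0\\
\ev{J46832}&0&2&0&-2&-2&2
\end{array}
\]
\end{theorem}
\begin{proof}
Put $x=-p_1$ and $x_i=x-p_{9-i}$ for $1\le i\le7$. The fundamental weights $\varpi_j=[j]$ are
\[
\varpi_j=\sum_{i=2}^j(x+p_i)\quad(j=2,3,4),\qquad
\varpi_j=\sum_{i=1}^{8-j}x_i\quad(j=4,5,6,7),
\]
and $\varpi_8=2x$, which we call $\tau$. We use Chevalley's formula \cite{bgg,dem}: $\varpi_j[w]$ is the sum of the classes $[ws_\beta]$ over positive roots $\beta$ with $\ell(ws_\beta)=\ell(w)+1$, each weighted by the coefficient of $\alpha_j$ in $\beta$. In particular
\begin{gather*}
[48]=\tau^2,\qquad [84]=\tau(\varpi_4-\tau),\qquad [76]=x_1x_2,\\
[23]=\varpi_2(\varpi_3-\varpi_2),\qquad [34]=[23]+\varpi_3(\varpi_4-\varpi_3).
\end{gather*}

We begin with some classes whose only descent is $8$. Let $A_0,A_1,A_2$ be the words $\emptyset,3,23$, let $B_0,\ldots,B_3$ be $\emptyset,5,65,765$, and set $c_{ij}=A_iB_j48$. Then $[B_j]=e_j(x_1,x_2,x_3)$ and $[B_j4]=e_{j+1}(x_1,\ldots,x_4)$. A class with an index out of range is zero. Let $d_{ij}=[4c_{ij}]$ if $i,j\ge1$, and $d_{ij}=0$ otherwise. For $i+j\le4$, Chevalley's formula gives
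\begin{equation}\label{core}
\tau[c_{ij}]=[c_{i+1,j}]+[c_{i,j+1}]+d_{ij}.
\end{equation}
In the first two terms $\beta$ is the sum of the simple roots on the path from the new letter to node $8$, and in the third it is $\alpha_3+\alpha_4+\alpha_5+\alpha_8$.

We need one more family of relations. The reflection $s_4$ exchanges $x_4$ and $x_5$. The reflection $s_8$ fixes $x_1,\ldots,x_4$ and subtracts $\alpha_8=x_5+x_6+x_7-\tau$ from each of $x_5,x_6,x_7$. Expanding gives
\begin{align*}
\dd_8\prod_{i=1}^7(1+tx_i)&=\bigl(3t+\varpi_4t^2+([34]-[84])t^3\bigr)\prod_{i=1}^4(1+tx_i),\\
\dd_4\dd_8\prod_{i=1}^7(1+tx_i)&=\bigl(4t^2+2[3]t^3+[23]t^4\bigr)\prod_{i=1}^3(1+tx_i).
\end{align*}
A class of degree at least two that is killed by $\dd_2,\ldots,\dd_7$ is determined by its image under $\dd_4\dd_8$. Since $\dd_4\dd_8[c_{ij}]=[A_i][B_j]$, we conclude that
\begin{equation}\label{chern}
e_k(x_1,\ldots,x_7)=4[c_{0,k-2}]+2[c_{1,k-3}]+[c_{2,k-4}]\qquad(2\le k\le7).
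\end{equation}

Each $[c_{ij}]$ is symmetric in $p_2,\ldots,p_8$, so it is congruent to a number $N_{ij}$ times a power of $x$. Furthermore
\[
\prod_{i=1}^7(1+tx_i)\equiv\frac{(1+tx)^8}{1+2tx},
\]
so the left side of (\ref{chern}) is congruent to $16,24,22,12,4,0$ times $x^k$. These six equations and the cases $ij=0$ of (\ref{core}) determine the $N_{ij}$, one degree at a time:
\[
(N_{ij})=\begin{pmatrix}4&4&2&0\\4&6&4&0\\2&4&4&0\end{pmatrix}.
\]
The other cases of (\ref{core}) show that $d_{11},d_{12},d_{21},d_{22}$ are congruent to $4,4,4,8$ times powers of $x$.

Now we append the letters $2,3,4$. Use Chevalley's formula to multiply $[c_{ij}]$ by $\varpi_3-\tau$, by $\varpi_4-\tau$, and twice by $\varpi_2$. Then multiply $[c_{ij}3]$ by $\varpi_3-\varpi_2$, and $[c_{ij}32]$ by $\varpi_2$. For the words occurring in table (\ref{aux}) below, the results are
\begin{align*}
[c_{ij}3]&=(\varpi_3-\tau)[c_{ij}]+[c_{i,j+1}],\\
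[c_{ij}4]&=(\varpi_4-\tau)[c_{ij}],\\
[c_{ij}32]&=\varpi_2^2[c_{ij}]-\varpi_2\bigl([c_{i+1,j}]+d_{ij}\bigr)+[c_{i+2,j}]+i\,d_{2j},\\
[c_{ij}43]&=(\varpi_3-\varpi_2)[c_{ij}3]+[c_{ij}32]-[c_{i,j+1}3],\\
[c_{ij}432]&=\varpi_2[c_{ij}32]-[c_{i,j+1}32].
\end{align*}
Modulo $I$ they express each class $[c_{ij}t]$ as a polynomial in $x,p_2,p_3,p_4$ that is divisible by $x^2$. Its value at $x=1$, $p_2=p_3=p_4=0$, where $(\varpi_2,\varpi_3,\varpi_4,\tau)=(1,2,3,2)$, is
\begin{equation}\label{aux}
\begin{array}{l|ccccccc}
t&c_{00}&c_{01}&c_{02}&c_{10}&c_{03}&c_{11}&c_{12}\\ \hline
\emptyset&4&4&2&4&0&6&4\\
3&4&2&0&6&0&4&0\\
32&2&2&2&2&0&2&4\\
4&4&4&2&4\\
43&4&4&2&4\\
432&0&0&2&0
\end{array}
\end{equation}

Next we append $6$ or $76$. For $j=0$ these commute with all of $c_{ij}t$. For $j=1$ they can be inserted either after or before its single letter $5$. Chevalley's formula thus gives, for $j\in\{0,1\}$,
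\begin{equation}\label{flip}
\begin{aligned}
{}[c_{ij}\,t\,6]&=(x_1+x_2)[c_{ij}t]-j\,[c_{i2}t],\\
[c_{ij}\,t\,76]&=x_1x_2\,[c_{ij}t]-j\,[c_{i3}t].
\end{aligned}
\end{equation}
These are the classes we want. Indeed, for $t=\emptyset,3,32$ and $J=78,37,38,58,35,57$, the element $J468\,t$ equals, respectively,
\begin{equation}\label{six}
c_{00}\,4t\,76,\quad c_{10}\,t\,76,\quad c_{10}\,4t\,6,\quad c_{01}\,4t\,6,\quad c_{11}\,t\,6,\quad c_{01}\,t\,76 .
\end{equation}

In computing the constant $\dd_k\cdots\dd_1f$ we may treat the $p_i$ as independent, and set $p_i=0$ as soon as $\dd_i$ has been applied. At $p_i=0$ the polynomial $\dd_i(p_i^mp_{i+1}^n)$ vanishes when $m,n>0$. Since our polynomials are divisible by $x^2$, the terms containing $p_2$ or $p_3$ contribute nothing. The variable $p_4$ occurs only when $k=5$. In that case $p_7$ and $p_8$ can be set to zero first, the polynomial becomes divisible by $x^4$, and the terms containing $p_4$ vanish as well. The same rule gives $\ev{x^k}=1$ and
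\[
\ev{x^{k-1}(x_1+x_2)}=2,1,1,\qquad \ev{x^{k-2}x_1x_2}=1,0,1\qquad(k=5,6,7).
\]
The last three rows of the theorem now follow from (\ref{aux}), (\ref{flip}) and (\ref{six}). For example, the column $J=58$ is $(2\cdot4-2,\ 1\cdot4-2,\ 1\cdot0-2)$.

For the first row, take Schur polynomials in $x_1,x_2,x_3$. Then
\begin{align*}
[78465]&=\tau S_{211}-\tau^2S_{111}+[c_{03}], & [37465]&=S_{311}-[78465],\\
[58465]&=\tau S_{22}-[c_{01}]S_{11}+[c_{02}]S_1, & [35465]&=S_{32}-[58465],\\
[38465]&=S_{11}\bigl(\tau S_2-\tau^2S_1+[c_{01}]\bigr)-[78465], & [57465]&=S_{221}.
\end{align*}
To verify these, observe that $\dd_j$ kills each right side for $j\ne5,8$ by symmetry. It does so for $j=8$ because $\dd_8[c_{0j}]=e_{j+1}(x_1,\ldots,x_4)$. Applying $\dd_5$, which acts only on the Schur polynomials, gives $[J46]$ by Chevalley's formula. Finally, the evaluation rule above gives
\[
\ev{x^{5-|\lambda|}S_\lambda(x_1,x_2,x_3)}=\Bigl(1-\frac{|\lambda|}3\Bigr)S_\lambda(1,1,1).
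\]
Substituting $\tau=2x$ and the values $N_{01},N_{02},N_{03}=4,2,0$ yields the first row.
\qed\end{proof}

Unlike the factorization of \cite{irving}, or the $16$-CNOT construction of \cite{sixteen}, Theorem~\ref{main} does not come with a finite sequence of standard decompositions that produces the parameters. It guarantees that the $63$ equations for the angles have a solution for every $U$. It does not show that a particular numerical method finds one. Nor does it decide whether the brick wall circuits of \cite{wkk} reach every matrix.

\section{Application}

Three-qubit circuits serve as the base case of recursive factorizations of larger unitary matrices. Krol and Al-Ars \cite{krol} write any unitary matrix on $q$ qubits using four uncontrolled unitary matrices on $q-1$ qubits, one-qubit gates, and $3\cdot2^{q-1}-2$ CNOTs between arbitrary pairs of qubits. If we stop this recursion at three qubits and apply Theorem~\ref{main}, then for $q\ge3$ every unitary matrix needs at most
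\[
\frac{19}{48}\,4^q-\frac32\,2^q+\frac23
\]
CNOTs. The leading coefficient in \cite{krol} is $22/48$, and on four qubits the count drops from $95$ to $78$, against a lower bound of $61$. Other recent reductions for general $q$ are given in \cite{kang}.

One may also count arbitrary two-qubit gates in place of CNOTs. Merging consecutive gates on the same pair in (\ref{pattern}) shows that eight such gates, acting alternately on qubits $23$ and $12$, give every three-qubit unitary matrix. Chen et al.\ \cite{chen} proved that eleven suffice. Dimension requires six, and Yu and Ying \cite{yy} asked whether six always suffice; see also \cite{cha}. Theorem~\ref{main} leaves six, seven and eight as the possible answers.

\end{document}
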